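# Order-Invariant Non-Cumulative Objectives Are Built from Sums and Bottlenecks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized Bellman updates apply to objectives that can be computed by updating a fixed number of statistics, such as the bottleneck reward and the harmonic mean. We determine the structure of all such objectives that are continuous and do not depend on the order of the rewards. The update may be any formula in arithmetic, exponentials, logarithms and comparisons. We prove that the sorted rewards always split into a bounded number of groups, and that the objective sees only the size, minimum, maximum and cumulative features of each group. The features are fixed, and one kind of update maintains the groups online. We also prove, even for vector rewards, that every reward sequence is interchangeable with one that takes boundedly many distinct values. For every Lipschitz objective in the class, this gives a fully polynomial-time approximation scheme for the true expected objective in stochastic Markov decision processes. The scheme builds its own update rule from evaluations of the objective.

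## I. Introduction

Many control problems are judged by something other than total reward. The rate of a route is that of its weakest link, and fairness is often measured by a harmonic mean. Cui and Yu [1] treat such objectives in reinforcement learning by replacing the addition in the Bellman update with another operation. They require optimal substructure, and they require that the objective be computable from a fixed number of iteratively updated statistics. Their work leaves three questions. Which objectives meet the second requirement? Can the update be derived from the objective systematically? Can the objective be optimized in a stochastic Markov decision process (MDP), where their optimality theorem does not apply?

Later work has extended the framework. Veviurko et al. [2] handle the maximum reward in stochastic MDPs by augmenting the state. Nägele et al. [3] do so for general objectives and give conditions under which the added state has constant dimension. Tang et al. [4] develop recursions with several statistics. Rosas et al. [5] study structural assumptions behind Bellman recursions, and Xu [6] characterizes the memory needed by weighted linear criteria. Kozachinskiy [7] shows that a continuous payoff with memoryless optimal policies in all MDPs must be multi-discounted. The closest algorithmic result is that of Wang et al. [8]. It covers a broad class of order-invariant objectives, but only in deterministic systems and with a running-time exponent that grows with the accuracy.

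The standard order-invariant examples in this literature combine sums with extreme rewards. We show that no third ingredient exists. Once the rewards are cut into boundedly many groups, sums, minima and maxima carry all the information that the objective uses (Theorem 1). The cuts must be allowed to depend on the data. We then show that any history can be replaced exactly by one with boundedly many distinct rewards (Theorem 2). This yields an automatically constructed update rule and a fully polynomial-time approximation scheme for stochastic MDPs (Theorem 3).

The classification has classical relatives. For one statistic and a continuous associative operation, it is close to the representation theorems of Aczél [9] and of Mostert and Shields [10]. The Pitman–Koopman–Darmois theorem [11] derives sums from fixed-dimensional sufficiency, but assumes a smooth likelihood of product form. Li, Nguyen and Woodruff [12] derive linear sketches for streams that allow deletions, a setting that excludes the bottleneck. Sum representations of arbitrary continuous symmetric functions need a dimension that grows with the length [13]. To our knowledge, no classification was available for several statistics and non-smooth updates.

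Section II sets up the model. Section III states the structure theorems and gives examples. Section IV applies them to stochastic MDPs, and Section V concludes. The proofs are in the appendices.

## II. Non-Cumulative Objective Formulation

### A. Objectives with a Fixed Number of Statistics

Rewards lie in $\mathcal R=[0,1]^q$, where $q=1$ is the usual scalar case. A *word* is a finite sequence of rewards, and $wv$ denotes concatenation. An *objective* $f$ assigns a real number to every word. Throughout, $f$ is continuous on each $\mathcal R^n$ and is *order-invariant*, that is, unchanged by permuting its arguments. Without order invariance, every recursion would define an admissible objective and there would be nothing to classify.

We say that $f$ *has $d$ statistics* if

$$f(r_1,\dots,r_n)=o_n\big(g(r_1,g(r_2,\dots,g(r_n,z)\dots))\big)\quad\text{for all } n. \tag{1}$$

Here $d\ge1$, $z\in\mathbb R^d$, the output maps $o_n$ are arbitrary, and the operation $g:\mathcal R\times\mathbb R^d\to\mathbb R^d$ is *tame*.

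Tame means definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ [14]. This includes every finite program made of real constants, arithmetic, roots, $\exp$, $\log$, $\min$, $\max$ and conditional branches. The operation need not be continuous, monotone or nonexpansive. Some regularity is necessary, since otherwise the digits of one real number could store the whole history.

The sum, minimum, maximum and harmonic objectives of [1] all have this form. Their discounted versions are the same objectives applied to $r_1,\gamma r_2,\gamma^2r_3,\dots$.

### B. Equivalent Reward Sequences

In the manner of Nerode [15], call two words of equal length *equivalent*, written $w\sim w'$, if

$$f(wv)=f(w'v)\quad\text{for every word } v,$$

including the empty word. Equivalence is preserved by permuting entries, by appending a common word, and by taking limits.

Applying the recursion in (1) to $d+1$ rewards gives a tame map $\Gamma$ with

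$$\Gamma:\mathcal R^{d+1}\to\mathbb R^d,\qquad \Gamma(u)=\Gamma(u')\ \Longrightarrow\ u\sim u'. \tag{2}$$

Our proofs use only (2).

## III. Structure of Generalized Bellman Operations

### A. A Universal Update Operation

Let $q=1$. A *histogram recursion* is specified by a finite set $Z\subset[0,1]$ containing $0$ and $1$, a feature map $\phi:[0,1]\to\mathbb R^d$, integers $k$ and $N_0$, and a *merge rule*. Given $p_1<\dots<p_k$ in $(0,1)$, the rule selects an interval $(p_i,p_{i+N_0+1})$ that contains no point of $Z$.

The recursion keeps a finite set $P\supseteq Z$ of *pivots*. A *gap* is an open interval between neighboring pivots. The *histogram* $H_P(w)$ records $P$, the multiplicity of each pivot in $w$, and, for each gap, the number of entries of $w$ in it and the sum of $\phi$ over them. Initially $P=Z$. A reward $r$ is processed as follows.

1. If $r$ is a pivot or lies in a nonempty gap, add it to that record.
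2. If $r$ lies in an empty gap, make it a pivot of multiplicity one.
3. If there are now $k$ pivots outside $Z$, apply the merge rule to them. Delete the $N_0$ pivots inside the selected interval, and combine all records inside it into one gap.

This uses at most $(k+|Z|)(d+3)$ numbers, whatever the horizon.

### B. Classification of the Objectives

**Theorem 1.** *Let $q=1$, and let $f$ be a continuous order-invariant objective with $d$ statistics. There are an integer $K$ and a feature map $\phi:[0,1]\to\mathbb R^d$, real analytic outside a finite set, with the following properties.*

*(a) Every word, once sorted, can be cut into at most $K$ consecutive groups so that replacing each group by any word with the same*

$$\text{size},\qquad \min_t r_t,\qquad \max_t r_t,\qquad \sum_t\phi(r_t)$$

*gives an equivalent word.*

*(b) There is a histogram recursion with features $\phi$ and a tame merge rule such that any two words producing the same histogram are equivalent. In particular, $f$ is a function of the histogram.*

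The proof is in Appendix B. Conversely, any function of such a histogram is computed from a fixed number of statistics, by an operation that is tame whenever $\phi$ is.

Since only (2) is used, compression is all or nothing. If, for a single $n$, a tame map can store $n$ rewards in $n-1$ numbers without affecting the objective, then boundedly many numbers suffice at every horizon.

### C. Replacing a History by a Few Distinct Rewards

**Theorem 2.** *Let $q\ge1$, and let $f$ be a continuous order-invariant objective with $d$ statistics. There is an integer $\kappa$ such that every word is equivalent to a word with at most $\kappa$ distinct entries.*

The proof is in Appendix C. For symmetric polynomials of bounded degree in scalar variables, this is the phenomenon behind Timofte's degree principle [16]. Theorem 2 shows that it follows from bounded memory alone.

### D. Examples of Objectives and Their Structure

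*1) Cumulative features only.* The harmonic mean uses $\phi(r)=1/r$, and the variance uses $\phi(r)=(r,r^2)$. The proof recovers the features from $g$: the components of $\phi'$ solve a linear differential equation $L\psi=0$. For the harmonic operation, this equation is $(r^2\psi)'=0$.

*2) Extreme rewards only.* The bottleneck, the maximum and the $j$th largest reward need no features. For the bottleneck operation, the equation is $\psi=0$.

*3) Groups that depend on the data.* Let $\Delta(w)$ be the largest spacing between consecutive sorted rewards, and put

$$f(w)=\max\{0,\ \Delta(w)-\tfrac12(\max w-\min w)\}.$$

It suffices to store the minimum, the maximum, and the endpoints of the spacing that exceeds half the range, if there is one. A smaller spacing can never become relevant again.

No fixed grouping works here. Fix a finite partition of $[0,1]$ into intervals, piecewise analytic features, and an integer $j$. In a part of one cell where the features are analytic, take two tight, separated clusters of many generic rewards. Move the inner endpoint of one cluster slightly. By the implicit function theorem, rewards in the middle of that cluster can compensate for the change in the feature sums. This changes $f$ while preserving every cell's count, sums, and $j$ smallest and largest rewards.

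## IV. Application to Stochastic Decision Processes

### A. Problem Setup

Consider a finite MDP with transition law $p(r,s'\mid s,a)$, whose episodes last at most $T$ steps. The goal is to maximize the expectation of $f$ on the realized rewards, over all randomized history-dependent policies. Assume that

$$|f(w)-f(w')|\le\Lambda\|w-w'\|_\infty \tag{3}$$

for words of equal length at most $T$, where $\Lambda\ge1$.

Rounding the statistics in (1) gives no guarantee, because $g$ may be discontinuous or may amplify errors. Moreover, $g$ may be unknown. Theorem 2 supplies statistics that are themselves rewards, so (3) controls their rounding.

### B. Generalized Reinforcement Learning Solution

**Theorem 3.** *Let $f$ and $\kappa$ be as in Theorem 2, assume (3), and let $0<\epsilon\le1$. From $\kappa$, $T$, $\Lambda$, $\epsilon$ and evaluations of $f$ alone, one can construct a finite set $\mathcal M$ of words and an update $m\leftarrow\hat g(r,m)$, starting from the empty word, with the following property. In every MDP as above, the greedy policy for*

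$$Q(s,m,a)=\mathbb E\big[V(s',\hat g(r,m))\mid s,a\big],\qquad
V(s,m)=\begin{cases}f(m)&\text{if the episode has ended},\\ \max_aQ(s,m,a)&\text{otherwise},\end{cases} \tag{4}$$

*is $\epsilon$-optimal. The size of $\mathcal M$, and the number of evaluations and arithmetic operations in the construction, are $(2T\Lambda/\epsilon)^{O(q\kappa)}$. Solving (4) takes $O(|\mathcal M|)$ passes over the transitions of the MDP.*

The proof is in Appendix D. The exponent depends only on the objective. The update $\hat g$ does not depend on the MDP, so ordinary learning algorithms can also be run on the state $(s,m)$.

The assumption on statistics cannot be dropped. Let step $t$ offer the rewards $(2t-1)/(2T)$ and $t/T$. For a hidden path $w^*$, put

$$f(w)=\max\{0,\ 1/(4T)-\|\mathrm{sort}(w)-w^*\|_\infty\}.$$

These $2^T$ objectives are order-invariant and 1-Lipschitz, and they are positive on disjoint sets. Reaching accuracy $1/(8T)$ therefore takes $\Omega(2^T)$ evaluations.

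## V. Conclusion

For continuous order-invariant objectives of scalar rewards, sums and bottlenecks are the only ingredients of a tame update with a fixed number of statistics. Every Lipschitz objective with such an update, for scalar or vector rewards, admits a fully polynomial-time approximation scheme in stochastic MDPs. The constants $K$ and $\kappa$ come from general finiteness theorems and may be large. We have not bounded them explicitly, and we have not extended Theorem 1 to vector rewards.

## Appendix A: Tame Sets and Invariant Motions

We use the following standard facts [14], [17]. A *tame family* is the family of fibers of a tame set over a parameter space.

- **(T1)** Anything defined from tame objects by a first-order formula is tame, including derivatives and closures. A point can be chosen tamely from each nonempty member of a tame family.
- **(T2)** A tame set splits into finitely many tame cells on which a given tame map is analytic, uniformly in parameters. After a permutation of coordinates, a cell of dimension $e$ is the graph of an analytic map over a connected open subset of $\mathbb R^e$. In particular, a tame map on an open set is analytic on a tame open dense subset.
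- **(T3)** The members of a tame family have boundedly many connected components. These components form a tame family, as do the members of any given dimension.
- **(T4)** A tame subset of $\mathbb R^e$ with empty interior is nowhere dense and has dimension below $e$. For nonempty tame $Y$, $\dim(\overline Y\setminus Y)<\dim Y$.

A smooth vector field $X$ *annihilates* a continuous function $h$ if $h$ is constant on its integral curves.

**Lemma 1.** *Let $h$ be continuous on an open subset of Euclidean space.*

*(a) $X$ annihilates $h$ if and only if $\int h\operatorname{div}(\eta X)=0$ for every smooth compactly supported $\eta$.*

*(b) If $X_1,\dots,X_l$ annihilate $h$, then $h$ is constant on every curve satisfying $\dot y=\sum_j\alpha_j(t)X_j(y)$ with smooth $\alpha_j$.*

*Proof.* Let $\theta_t$ be the flow of $X$. For small $t$, let $\eta_t$ be the density $\eta$ transported by it, so that $\partial_t\eta_t=-\operatorname{div}(\eta_tX)$. Then

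$$\frac{d}{dt}\int(h\circ\theta_t)\,\eta=\frac{d}{dt}\int h\,\eta_t=-\int h\operatorname{div}(\eta_tX),$$

which gives both directions of (a). The criterion in (a) is preserved by linear combinations with smooth coefficients. Treating $t$ as an extra coordinate, the field $\partial_t+\sum_j\alpha_j(t)X_j$ therefore annihilates $h$. This gives (b). ∎

Let $D\subseteq\mathbb R^e$ be open and continuously embedded in $\mathcal R$, and identify its points with rewards. A *compensator* is a smooth $de\times e$ matrix function $C(x,\beta)$ on an open set $\Omega\subseteq D\times D^d$ with the following property. For every $\alpha\in\mathbb R^e$, the motion

$$\dot x=\alpha,\qquad \dot\beta=C(x,\beta)\alpha$$

preserves the equivalence class of the word $x\beta$.

**Lemma 2.** *Let $C$ be a compensator and fix $b\in D^d$. Suppose that smooth curves $x_1(t),\dots,x_N(t)$ satisfy $(x_i(t),b)\in\Omega$ and*

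$$\sum_iC(x_i,b)\,\dot x_i=0.$$

*Then the class of $x_1(t)\cdots x_N(t)\,b$ is constant.*

*Proof.* Fix a word $v$. Consider $f(x_1\cdots x_N\beta v)$ on the open set where all $(x_i,\beta)\in\Omega$. Let $X_{ij}$ move coordinate $j$ of $x_i$ at unit speed and move $\beta$ by column $j$ of $C(x_i,\beta)$. By order invariance, every $X_{ij}$ annihilates this function. The curve $(x(t),b)$ has velocity $\sum_{i,j}\dot x_{ij}X_{ij}$, because the $\beta$-components cancel. Apply Lemma 1(b). ∎

This lemma is the source of additivity. The same $d$ rewards can compensate for each of the others, and the compensations add.

## Appendix B: Proof of Theorem 1

### A. Transfers That Preserve Sums

An $m$-dimensional space of smooth functions on an open interval $J$ is *Chebyshev* if a basis $\psi:J\to\mathbb R^m$ satisfies

$$\det[\psi(y_1),\dots,\psi(y_m)]\ne0\quad\text{whenever } y_1<\dots<y_m.$$

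These determinants then have a common sign. We allow $m=0$, with empty determinant $1$. Let $\Psi'=\psi$, and write $\Sigma(x)=\sum_i\Psi(x_i)$ for a word $x$ in $J$.

A *transfer* moves $m+1$ entries $y_0<\dots<y_m$ of a word, forward or backward, along the field

$$\tau_l(y)=(-1)^l\det[\psi(y_j)]_{j\ne l}.$$

The other entries stay fixed. The components $\tau_l$ are nonzero and alternate in sign. Since $\sum_l\tau_l\psi(y_l)=0$, transfers preserve $\Sigma$.

The next lemma adapts the transfers of Hardy, Littlewood and Pólya [18]. For power sums, it is related to Arnold's results on Vandermonde mappings [19].

**Lemma 3.** *(a) A continuous symmetric function $h$ on $J^N$ that is constant along transfers is a function of $\Sigma$.*

*(b) For each $x\in J^N$, some $x'\in J^N$ with at most $m+2$ distinct entries has $\Sigma(x')=\Sigma(x)$.*

*Proof.* (a) Let $\Sigma(x)=\Sigma(x')$, where $x$ and $x'$ differ as multisets. It suffices to change $x$, keeping $h$ and $\Sigma$, so that it shares one more entry with $x'$.

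Set aside the shared entries, and sort the remaining ones as $(y_i)$ and $(y_i')$. Let $s_i$ be the sign of $y_i'-y_i$, and let $I_i$ be the open interval between $y_i$ and $y_i'$. If $i<j$ and $s_i\ne s_j$, then sortedness places $I_i$ to the left of $I_j$.

Divide the indices into $n\ge1$ maximal runs of constant sign, and let $v_l$ be the sum of $\int_{I_i}\psi$ over run $l$. The equality of sums gives $\sum_l\pm v_l=0$. If $n\le m$, complete $v_1,\dots,v_n$ with the values of $\psi$ at $m-n$ increasing points to the right of all the $I_i$. The resulting determinant is a sum of integrals of determinants of one strict sign. It is therefore nonzero, a contradiction. Hence $n\ge m+1$.

Choose one index from each of the first $m+1$ runs. Their intervals are disjoint and ordered, and their signs alternate. On the open box formed by these intervals, one direction of the transfer moves every coordinate toward its target $y_i'$. A maximal integral curve in the box is monotone in each coordinate, so it converges. The field does not vanish in the box, so at the limit some coordinate equals its target. Both $h$ and $\Sigma$ are preserved up to and including the limit.

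Now let the starting point tend to the corner $(y_i)$ of the box, and take a convergent subsequence of the endpoints. Its limit is the required word.

(b) Let $[x_-,x_+]$ be the convex hull of the entries. Suppose that $(x_-,x_+)$ contains distinct entries $y_0<\dots<y_m$, with multiplicities $\mu_l$. Move all copies of $y_l$ with velocity $\tau_l/\mu_l$. This preserves $\Sigma$. As in (a), the motion converges to a point where two of these values meet or one reaches $x_\pm$. The number of distinct entries in $(x_-,x_+)$ has then decreased. Repeat until at most $m$ remain. ∎

### B. Construction of the Features

The derivative of $\Gamma$ is a $d\times(d+1)$ matrix, so it has a nonzero kernel. By (T1) and (T2), there is a tame, analytic, nowhere-zero kernel field $a(u)$ on an open dense subset of $\{0<u_0<\dots<u_d<1\}$. Extend it by permuting coordinates. Its domain $U$ is then tame, open and dense in $(0,1)^{d+1}$, and consists of tuples with distinct entries. By (2), the flow of $a$ preserves equivalence classes.

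For $b\in(0,1)^d$, define

$$G_b=\{x:(x,b)\in U,\ a_0(x,b)\ne0\},\qquad c_b(x)=\frac{(a_1,\dots,a_d)(x,b)}{a_0(x,b)}.$$

The map $(x,b)\mapsto c_b(x)$ is a compensator, and $G_b$ contains no entry of $b$.

For $u\in U$, write the nonzero functional $\lambda_u(\psi)=\sum_ia_i(u)\psi(u_i)$ in the basis of divided differences:

$$\lambda_u(\psi)=\sum_{j=0}^d\sigma_j(u)\,j!\,\psi[u_0,\dots,u_j],\qquad \sigma(u)\ne0.$$

For each $r\in(0,1)$, choose tamely a limit point $\ell(r)$ of $\sigma(u)/\|\sigma(u)\|$ as $u\to(r,\dots,r)$ in $U$. Define

$$L\psi(r)=\sum_{j=0}^d\ell_j(r)\,\psi^{(j)}(r).$$

Since $j!\,\psi[u_0,\dots,u_j]\to\psi^{(j)}(r)$, every smooth $\psi$ on an open interval $O$ satisfies

$$\lambda_u(\psi)=0\ \text{ for all } u\in U\cap O^{d+1}\quad\Longrightarrow\quad L\psi=0\text{ on }O. \tag{5}$$

Choose a finite set $Z\supseteq\{0,1\}$ such that, on each complementary interval, every $\ell_j$ is analytic and is either identically zero or nowhere zero. On such an interval, $L\psi=0$ is a regular linear differential equation of order at most $d$. Its solutions form a space of analytic functions of dimension at most $d$, and every local solution extends to the whole interval. Choose $\phi$ so that the components of $\phi'$ span this space on each interval, and put $\phi=0$ on $Z$.

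### C. Intervals on Which the Objective Is Cumulative

For an open interval $J\subseteq G_b\setminus Z$, let $W$ be the span of the components of $c_b$ on $J$, and let $E=W\cap\ker L$. Call $J$ *good for $b$* if both $W$ and $E$ are Chebyshev. By analyticity, subintervals of good intervals are good. Goodness is a first-order condition on $b$ and the endpoints of $J$.

Put $N_0=d^2+3d+1$.

**Lemma 4.** *Let $J$ be good for $b$, and let $N\ge N_0$. If $x,x'\in J^N$ and $\sum_i\phi(x_i)=\sum_i\phi(x_i')$, then $xb\sim x'b$.*

*Proof.* Fix a word $v$ and put $h(x)=f(xbv)$. Let $\psi$ be a basis of $W$, of dimension $m\le d$, with associated sum $\Sigma$. By Lemma 2, transfers for $W$ preserve $h$. Lemma 3(a) gives $h=F\circ\Sigma$ for some function $F$. If $m=0$, we are done. Otherwise let

$$A=\{\xi\in\mathbb R^m:\ \xi\cdot\psi\in E\}.$$

*Claim.* If $x\in J^N$ has at least $m$ distinct entries, then $F$ is defined on a ball around $\Sigma(x)$ and is constant there in all directions of $A^\perp$.

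To prove the claim, reserve $m$ distinct entries $p^\circ$ and apply Lemma 3(b) to the others. Since $N-m>d(m+2)$, some value $r$ now occurs at least $d+1$ times among the unreserved entries. We obtain a word $u^\circ p^\circ w$ with the same sum $\Sigma(x)$, where $u^\circ=(r,\dots,r)$ has length $d+1$.

By the Chebyshev property, the map

$$(u,p)\longmapsto(u,y),\qquad y=\Sigma(upw),$$

is a local diffeomorphism at $(u^\circ,p^\circ)$. Take its image to be $O^{d+1}\times B$, where $O$ is an interval around $r$ and $B$ is a ball around $\Sigma(x)$. In these coordinates $h=F(y)$, so $F$ is continuous on $B$. On $(U\cap O^{d+1})\times B$, the field $a$ becomes

$$a(u)\cdot\partial_u+\lambda_u(\psi)\cdot\partial_y,$$

and it annihilates $F(y)$.

Apply Lemma 1(a) with a test function $\zeta(u)\eta(y)$. The divergence in $u$ integrates to zero. As $\zeta$ is arbitrary, the vector $\xi=\int F\,\nabla\eta$ satisfies $\lambda_u(\xi\cdot\psi)=0$ throughout $U\cap O^{d+1}$. By (5), $L(\xi\cdot\psi)=0$ on $O$, and hence on $J$ by analyticity. Thus $\xi\in A$.

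It follows that $\int F\,\omega\cdot\nabla\eta=0$ for every $\omega\in A^\perp$ and every $\eta$. Lemma 1(a) now proves the claim.

Next consider a transfer for $E$. It preserves $\xi\cdot\Sigma$ for all $\xi\in A$, so $\Sigma$ moves within a translate of $A^\perp$. At least $N-d-1\ge m$ entries stay fixed. If the fixed entries are distinct, the claim shows that $h$ is locally constant along the transfer, and hence constant. By continuity, the same holds for arbitrary fixed entries.

By Lemma 3(a), applied to $E$, the function $h$ depends only on the sums of antiderivatives of members of $E$. Since $E\subseteq\ker L$, these sums are determined by $N$ and $\sum_i\phi(x_i)$. ∎

**Lemma 5.** *There is an integer $C_0\ge1$ such that every $G_b$ is a union of at most $C_0$ points and at most $C_0$ intervals that are good for $b$.*

*Proof.* By (T3), $G_b\setminus Z$ has boundedly many components. On one component, choose a basis $\psi_1,\dots,\psi_m$ of $W$ that begins with a basis of $E$. These functions are analytic and linearly independent, so the Wronskian of each initial segment has only isolated zeros.

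Every such Wronskian is that of the first few components of $Mc_b$, for some $d\times d$ matrix $M$. These Wronskians form a tame family with parameters $(M,b)$, so (T3) bounds the number of their isolated zeros. Remove these zeros. By Pólya's criterion [20], functions whose successive Wronskians have no zero on an interval span a Chebyshev space there. Each remaining interval is therefore good. ∎

**Lemma 6.** *Let $k=d+(d+1)C_0(N_0+3)$. There is a tame rule that assigns to any $p_1<\dots<p_k$ in $(0,1)$ an interval $J=(p_i,p_{i+N_0+1})$ and a subword $b$ of $p$ of length $d$. The interval $J$ avoids $Z$ and $b$, and the conclusion of Lemma 4 holds for $J$ and $b$.*

*Proof.* First suppose that every $(d+1)$-subtuple of $p$ lies in $U$. Such $p$ are dense. Since $a$ is nowhere zero, each subtuple has an entry $x$ that lies in $G_b$, where $b$ consists of its other entries. By double counting, some $b$ has at least

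$$\binom{k}{d+1}\Big/\binom{k}{d}=\frac{k-d}{d+1}=C_0(N_0+3)$$

entries of $p$ in $G_b$. By Lemma 5, one good interval contains at least $N_0+2$ entries. Hence some $(p_i,p_{i+N_0+1})$ is good for $b$.

For each choice of $i$ and of the positions of $b$, the set of $p$ for which this interval is good is tame. The closures of these finitely many sets cover all increasing tuples. Let the rule take the first choice whose closure contains $p$.

Take $p^\nu\to p$ within the chosen set, with corresponding $J^\nu$ and $b^\nu$. Every finite subset of $J$ lies in $J^\nu$ for large $\nu$, so $J$ avoids $Z$. The positions of $b$ lie outside $i+1,\dots,i+N_0$, so $J$ avoids $b$. Finally, for $x,x'$ as in Lemma 4, we have $xb^\nu\sim x'b^\nu$ for large $\nu$. Passing to the limit gives $xb\sim x'b$. ∎

### D. Correctness of the Histogram Recursion

Use the merge rule of Lemma 6. Given a word $w$ and pivots $P$, call a word $v$ *admissible* if each of its entries is a pivot or lies in a gap that is nonempty for $w$. We prove that the recursion maintains the following invariant:

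$$v\text{ admissible and } H_P(w')=H_P(wv)\quad\Longrightarrow\quad w'\sim wv. \tag{6}$$

Initially $w$ is empty, and the hypothesis makes $w'$ a permutation of $v$. Step 1 preserves (6), because the new reward is itself admissible.

For Step 2, let $r$ be the new pivot. The two words being compared contain equally many copies of $r$ and no other entry of the formerly empty gap. Remove those copies, apply the old invariant, and append them again.

For Step 3, let $J$ and $b$ be selected by the rule, and let $P'$ be the new pivot set. Suppose that $v$ is admissible for $P'$ and that $H_{P'}(w')=H_{P'}(wv)$. Write $v=v_0v_1$ up to order, where $v_1$ consists of the entries in $J$.

Every pivot outside $Z$ occurs in $w$. Hence $w'$ contains $b$, and it has at least $N_0$ entries in $J$. By Lemma 6, replacing these entries with the entries of $wv$ in $J$ gives an equivalent word. Up to order, that word is $w''v_1$ with $H_P(w'')=H_P(wv_0)$. Since $v_0$ is admissible for $P$, the old invariant gives $w''\sim wv_0$. Therefore $w'\sim wv$.

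Taking $v$ empty in (6) proves part (b). For part (a), take as groups the copies of each pivot and the contents of each nonempty gap. There are at most $K=2(k+|Z|)$ groups. The replacements in (a) preserve $H_P$, so (6) applies. ∎

## Appendix C: Proof of Theorem 2

Write $p^\mu$ for $\mu$ copies of $p$. We prove the following statement by induction on $e$.

> For every tame family of sets $Y\subseteq\mathcal R$ of dimension at most $e$, there is $k$ such that every word $p_1^{\mu_1}\cdots p_k^{\mu_k}$, with all $p_l$ in one member $Y$ and all $\mu_l\ge1$, is equivalent to a word with fewer than $k$ distinct entries.

If this holds for $k$, it holds for all larger values, by applying it to a subword. Applying it repeatedly with $Y=\mathcal R$ proves the theorem.

For $e=0$, (T3) bounds the size of $Y$, so two of the $p_l$ coincide when $k$ is large.

Let $e\ge1$. By (T2), the pigeonhole principle and the induction hypothesis, we may assume that $Y$ is a cell of dimension $e$. Identify $Y$ with an open set $D\subseteq\mathbb R^e$ by a coordinate projection. All choices below are tame and uniform over the family. It suffices to treat a dense set of tuples $(p_l)$, because equivalence passes to limits and the words of a given length with fewer than $k$ distinct entries form a compact set.

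*Step 1: Find a common compensator.* Where $\Gamma$ is analytic on $D^{d+1}$, its derivative consists of $d+1$ blocks, one for each reward. The total rank is at most $d$, so the column space of some block lies in the sum of the column spaces of the others.

By (T1), (T2) and (T4), there are tame open sets $U_0,\dots,U_d$ with dense union, and tame analytic matrices $C_i$ on $U_i$, such that

$$\partial_i\Gamma+(\partial_{-i}\Gamma)\,C_i=0.$$

Here $\partial_{-i}\Gamma$ collects the blocks other than block $i$. By (2), each $C_i$ is a compensator for the reward in position $i$.

For a dense set of tuples $(p_l)$, every $(d+1)$-subtuple lies in some $U_i$. Double counting, as in Lemma 6, gives a $d$-subtuple $b$ such that at least $(k-d)/(d+1)$ of the other points lie in the domains of the maps $C_i(\cdot,b)$. These domains have boundedly many components. Thus one component $G$, belonging to one compensator $C$, contains $n$ of those points, where $n\to\infty$ uniformly as $k\to\infty$. Relabel them $p_1,\dots,p_n$.

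*Step 2: Move these points into a set of lower dimension.* The rows of $C(\cdot,b)$ are analytic maps from $G$ to $\mathbb R^e$. Let $\omega_1,\dots,\omega_m$ be a basis of their span, so that $m\le de$. Among the first $de+1$ positive powers of the first coordinate of $D$, choose one, $\chi$, whose gradient lies outside this span. Note that $\chi$ extends continuously to $\mathcal R$.

Let $\overline G$ be the closure of $G$ in $\mathcal R$. Maximize $\sum_l\mu_l\chi(y_l)$ over the nonempty compact set

$$\big\{y\in\overline G^{\,n}:\ y_1^{\mu_1}\cdots y_n^{\mu_n}\,b\ \sim\ p_1^{\mu_1}\cdots p_n^{\mu_n}\,b\big\}.$$

At a maximizer, let $I=\{l:y_l\in G\}$. We claim that the $m+1$ vectors

$$(\omega_1(y_l))_{l\in I},\ \dots,\ (\omega_m(y_l))_{l\in I},\ (\nabla\chi(y_l))_{l\in I}$$

are linearly dependent. Otherwise they stay independent nearby, and there is a smooth local motion of the $y_l$, $l\in I$, with

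$$\sum_{l\in I}\mu_l\,\omega_j(y_l)\cdot\dot y_l=0\quad(1\le j\le m),\qquad \sum_{l\in I}\mu_l\,\nabla\chi(y_l)\cdot\dot y_l=1.$$

By Lemma 2, this motion preserves the equivalence class. It also increases the maximized quantity, a contradiction.

Hence a nontrivial combination of $\omega_1,\dots,\omega_m,\nabla\chi$ vanishes at every $y_l$ with $l\in I$. This combination is a nonzero analytic map on the connected open set $G$, so its zero set has dimension below $e$. The remaining $y_l$ lie in $\overline G\setminus G$, which also has dimension below $e$.

*Step 3: Apply the induction hypothesis.* The union of these two sets belongs to a fixed tame family of sets of dimension below $e$. Its parameters are those of $Y$, together with $b$, the choices of $C$, $G$ and $\chi$, and the coefficients of the combination. This family does not depend on $k$ or on the multiplicities.

For large $k$, the word $y_1^{\mu_1}\cdots y_n^{\mu_n}$ is therefore equivalent to one with fewer than $n$ distinct entries. Restoring the other $k-n$ points, which include $b$, completes the induction. ∎

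## Appendix D: Proof of Theorem 3

Let $\delta=1/\lceil8T\Lambda/\epsilon\rceil$. Let $\mathcal M$ consist of the words, up to order, that have length at most $T$ and at most $\kappa$ distinct entries, all in the grid $\{0,\delta,\dots,1\}^q$. Then

$$|\mathcal M|\le\big((T+1)(1+1/\delta)^q\big)^\kappa.$$

For words of equal length $t\le T$, define the pseudometric

$$\rho(w,w')=\sup_{|v|\le T-t}|f(wv)-f(w'v)|.$$

Define $\hat\rho$ in the same way, with $v$ restricted to $\mathcal M$. It can be read from a finite table of evaluations, in the spirit of the observation tables of automata learning [21].

By Theorem 2, rounding, and (3), every word of length at most $T$ is within $\rho$-distance $\Lambda\delta$ of a word in $\mathcal M$ of the same length. By order invariance, this approximation also applies to the continuation $v$. Hence

$$\hat\rho\le\rho\le\hat\rho+2\Lambda\delta. \tag{7}$$

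Given $m\in\mathcal M$ with $|m|<T$ and a reward $r$, round $r$ to a nearest grid point $\bar r$. Let $\hat g(r,m)$ minimize $\hat\rho(m\bar r,m')$ over all $m'\in\mathcal M$ of length $|m|+1$. The minimum is at most $\Lambda\delta$. By (3) and (7),

$$\rho\big(mr,\hat g(r,m)\big)\le4\Lambda\delta.$$

Tabulating $\hat g$ takes $O(|\mathcal M|^3(1+1/\delta)^q)$ evaluations and comparisons.

Let $m_t$ be the memory after the rewards $r_1,\dots,r_t$. Appending a common reward cannot increase $\rho$, so induction gives $\rho(r_1\cdots r_t,m_t)\le4t\Lambda\delta$. In particular, on every trajectory,

$$|f(r_1,\dots,r_t)-f(m_t)|\le\epsilon/2.$$

Thus, under every policy, the expected objective is within $\epsilon/2$ of the expected value of $f$ at the final memory.

The pair $(s,m)$ is the state of an ordinary finite-horizon MDP with terminal reward $f(m)$, and (4) is its Bellman optimality equation. The greedy policy maximizes the expected terminal reward over all randomized history-dependent policies [22]. It is therefore $\epsilon$-optimal for the original objective. Backward induction on $|m|$ solves (4) with one pass over the transitions for each $m\in\mathcal M$. ∎
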